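\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\dot H^{1/2}}
\newcommand{\Hm}{\dot H^{-1/2}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{Kalker's rolling contact model: uniqueness of the steady state,\\ loss of memory and convergence of the CONTACT discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalker's three-dimensional model of rolling with Coulomb friction is the reference model for wheel-rail forces and generates the nonlinear systems of the CONTACT algorithm. In steady rolling its operator is skew-adjoint, so the usual energy argument does not determine the traction in the adhesion area. For bodies of the same material, we prove that the steady problem has exactly one square-integrable solution, for every friction coefficient, creepage and smooth geometry. We also prove that transient rolling forgets its history at an explicit rate, and that the collocation scheme of CONTACT is uniquely solvable and converges. For dissimilar bodies we prove that a steady state exists whenever the friction coefficient is below $\sqrt{15}/2$.
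\end{abstract}

\section{Introduction}
We study the problem of finding a vector field $p$ on $\R^2$ such that
\begin{equation}\label{steady}
|p|\le g,\qquad p\cdot s=-g|s|,\qquad s=c-\partial_1Kp .
\end{equation}
These are the equations of steady rolling of two elastic bodies of the same material \cite{Kalker}. Here $p$ is the tangential traction, $g$ is the normal pressure times the friction coefficient, $c$ is the rigid creepage, $s$ is the slip, and $K$ is the integral operator giving the tangential displacement of the two half-spaces. The adhesion area, where $s=0$, is unknown.

Kalker's CONTACT algorithm discretizes this model and its transient counterpart by collocation. Meli, Morini, Porcelli and Sgattoni \cite{MMPS} solved the resulting nonlinear systems by spectral residual methods. They observed that the Jacobians are dense and nonsymmetric, and they obtained a large saving of time over a Newton method. Replacing one solver by another raises a more basic question. Does the model determine the traction, or can the outcome depend on the solver, on the mesh, or on the way in which rolling started?

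For cylinders, Carter \cite{Carter} found a steady solution in closed form, and Kalker \cite{Kalker71} computed transients that approach it. In three dimensions, the normal problem and a single time step with given $g$ are strictly convex minimization problems, and the initial value problem with given $g$ falls within classical theory \cite{DL,Kalker,Moreau}. The steady problem is different. It has variational formulations \cite{Kalker71,GZSF}, but $\partial_1K$ is a bounded skew-adjoint operator on $L^2$. Monotone operator theory then gives a solution of \eqref{steady} and shows that two solutions agree wherever one of them slips. It gives no information in the adhesion area. Recent well-posedness results for rolling concern regularized friction laws with local elasticity \cite{Romano}. We are not aware of a proof of uniqueness for \eqref{steady}, of convergence of transients to a steady state, or of convergence of the scheme used in CONTACT.

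We prove all three statements, with no smallness condition and no hypothesis on the shape of the adhesion area. Our contributions are the following.
\begin{itemize}
\item Transient rolling forgets its past, also under varying load and creepage (Theorem \ref{thm:memory}). For Hertzian contacts, the elastic energy of the difference of two solutions is $O(t^{-1/2})$ after a rolled distance $t$.
\item Steady rolling has exactly one solution in $L^2$, and this solution attracts every transient (Theorem \ref{thm:steady} and Corollary \ref{cor:full}).
\item For dissimilar bodies, where the normal and tangential problems are coupled, a steady state exists under an explicit condition. The condition holds for all friction coefficients below $\sqrt{15}/2\approx1.936$ (Theorem \ref{thm:coupled}).
\item For bodies of the same material, the discrete steady problem has exactly one solution, which converges to the continuous one under mesh refinement (Theorem \ref{thm:disc}).
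\end{itemize}

The central estimate shows that two solutions of a sweeping process eventually move with nearly the same velocity. Their difference is therefore almost frozen in the material. It is also confined to the contact area, which moves through the material, and so it must be small. The estimate is a quantitative, nonperiodic version of a known property of periodic sweeping processes, namely that periodic solutions have equal derivatives; see \cite{Krejci,GM} and \cite[Theorem 8]{CGV}. For dissimilar bodies we combine the uniqueness theorem with translation estimates of the kind developed for static and quasistatic friction in \cite{Andersson,EJK}.

Section 2 states the model. Sections 3 and 4 treat transient and steady rolling, and Section 5 treats dissimilar bodies. Section 6 concerns the discretization and its solution by a spectral residual method. Section 7 lists what remains open.

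\subsection{Notations}
Functions are defined on $\R^2$ and take values in $\R$ or $\R^2$. Pointwise relations hold almost everywhere. We write $\ee_1,\ee_2$ for the coordinate vectors, $S_tv(x)=v(x-t\ee_1)$, and
\[
\hat v(\xi)=\int v(x)e^{-ix\cdot\xi}\,dx,\qquad \|v\|_r^2=(2\pi)^{-2}\int|\xi|^{2r}|\hat v(\xi)|^2\,d\xi .
\]
Thus $\|\cdot\|_0$ is the $L^2$ norm and $\|\cdot\|_{\pm1/2}$ are the norms of the homogeneous Sobolev spaces $\dot H^{\pm1/2}$. The bracket $\la\cdot,\cdot\ra$ denotes the integral of the pointwise product and the duality between these two spaces. The space $L^2_c$ consists of the $L^2$ functions with compact support. The constant $C$ may change from line to line.

\section{Preliminaries}
We use the following standard facts, see e.g.\ \cite[Chapter 1]{BCD}. The space $\Hp$ consists of the functions $v\in L^4$ for which
\begin{equation}\label{gag}
\iint\frac{|v(x)-v(y)|^2}{|x-y|^3}\,dx\,dy
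\end{equation}
is finite, and this integral is a fixed multiple of $\|v\|_{1/2}^2$. In particular $\|\,|v|\,\|_{1/2}\le\|v\|_{1/2}$. Multiplication by a function in $C_c^\infty$ is bounded on $\dot H^{\pm1/2}$. For bounded $\Omega$, the restriction $\Hp\to L^2(\Omega)$ and the inclusion $L^2(\Omega)\to\Hm$ are compact.

We now recall the model from \cite{Kalker} and \cite[Appendix A]{MMPS}. The bodies have shear moduli $G_1,G_2$ and Poisson ratios $\nu_1,\nu_2\in[0,\frac12]$. We choose units so that $1/G_1+1/G_2=1$ and set
\[
\nu=\frac{\nu_1}{G_1}+\frac{\nu_2}{G_2},\qquad
\kappa=\frac1{2(1-\nu)}\Big(\frac{1-2\nu_1}{G_1}-\frac{1-2\nu_2}{G_2}\Big).
\]
The number $\kappa$ is Dundurs' constant, and its sign plays no role below. It vanishes for equal materials. In general
\begin{equation}\label{dundurs}
0\le\nu\le\tfrac12,\qquad |\kappa|\le\frac{1-2\nu}{2(1-\nu)} .
\end{equation}
A normal pressure $q$ and a tangential traction $p$ produce the relative displacements $u_T=Kp+Bq$ and $u_N=B^*p+Nq$. The operators are convolutions with kernels
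\begin{equation}\label{kernels}
K(x)=\frac1{2\pi|x|}\Big((1-\nu)I+\nu\frac{xx^T}{|x|^2}\Big),\qquad
N(x)=\frac{1-\nu}{2\pi|x|},\qquad B(x)=\kappa N(x)\frac{x}{|x|}.
\end{equation}
With $n=\xi/|\xi|$, their symbols are
\begin{equation}\label{symbols}
\hat K=\frac{I-\nu nn^T}{|\xi|},\qquad \hat N=\frac{1-\nu}{|\xi|},\qquad \hat B=-i\kappa\hat Nn .
\end{equation}
Given the undeformed distance $h$ and the friction coefficient $f\ge0$, the contact conditions are
\begin{gather}
q\ge0,\qquad e:=h+u_N\ge0,\qquad qe=0,\label{normal}\\
|p|\le g,\qquad p\cdot s=-g|s|,\label{coulomb}
\end{gather}
with $g=fq$. We use the rolled distance $t$ as time, and coordinates in which the contact area travels along $\ee_1$ over the material. The slip is then $s=c+\partial_tu_T$. In steady rolling every field has the form $S_tv$ with $v$ independent of $t$, so that
\begin{equation}\label{slip}
s=c-\partial_1(Kp+Bq).
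\end{equation}
Only the values of $c$ on the support of $g$ matter. The usual affine creepage can therefore be multiplied by a cutoff function and regarded as an element of $\Hp$. If $\kappa=0$, then \eqref{normal} does not involve $p$, and \eqref{coulomb}--\eqref{slip} reduce to \eqref{steady}.

Let $X$ be the space of vector fields in $\Hm$ with the energy inner product $(p,p')=\la p,Kp'\ra$ and the corresponding norm $\|\cdot\|$. By \eqref{symbols}, $K$ is an isomorphism from $X$ onto $\Hp$ and
\begin{equation}\label{norms}
\tfrac12\|v\|_{-1/2}^2\le\|v\|^2\le\|v\|_{-1/2}^2,\qquad \|\,|Kv|\,\|_{1/2}\le\|Kv\|_{1/2}\le\|v\| .
\end{equation}
For $0\le g\in L^2_c$, the set $\CC(g)=\{p:|p|\le g\}$ is convex and compact in $X$. For $s\in L^2_{\rm loc}$ we have
\begin{equation}\label{min}
\min_{p\in\CC(g)}\la p,s\ra=-\la g,|s|\ra,
\end{equation}
and the minimizers are exactly the fields satisfying \eqref{coulomb}. Hence, if $(p,s)$ and $(\tilde p,\tilde s)$ satisfy \eqref{coulomb} with bounds $g$ and $\tilde g$, then
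\begin{equation}\label{mono}
\la p-\tilde p,s-\tilde s\ra\le\la\tilde g-g,|s|-|\tilde s|\ra .
\end{equation}
The Hausdorff distance between compact convex sets is the largest difference of their support functions on the unit ball. Thus \eqref{norms} and \eqref{min} give, in $X$,
\begin{equation}\label{haus}
d_H\big(\CC(g),\CC(\tilde g)\big)\le\|g-\tilde g\|_{-1/2}.
\end{equation}

Finally, we recall Moreau's theorem on the sweeping process.

\begin{theorem}[\cite{Moreau}]\label{thm:moreau}
Let $Z(t)$, $t\ge0$, be nonempty closed convex subsets of a Hilbert space with $d_H(Z(t),Z(t'))\le L|t-t'|$. For every $z_0\in Z(0)$ there is exactly one locally absolutely continuous function $z$ such that $z(0)=z_0$, $z(t)\in Z(t)$ for all $t$, and
\begin{equation}\label{sweep}
(z(t),\dot z(t))=\min_{y\in Z(t)}(y,\dot z(t))\quad\text{for almost every }t.
\end{equation}
It satisfies $\|\dot z\|\le L$. The distance between two solutions is nonincreasing.
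\end{theorem}

\section{Analysis of transient rolling}
In this section $\kappa=0$, and the traction bound $g(t)$ and the creepage $c(t)$ are given for $t\ge0$. We call $\omega:[0,\infty)\to[0,\infty)$ a \emph{modulus} if it is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)\ge1$.

\begin{assumption}\label{A1}
There are constants $L,R$ and a modulus $\omega$ such that, for all $t,t'\ge0$:
\begin{itemize}
\item[(a)] $g(t)\ge0$, $\|g(t)\|_0\le L$, and $g(t)$ vanishes outside the disc with center $t\ee_1$ and radius $R$;
\item[(b)] $g$ is continuously differentiable with values in $\Hm$, $c(t)\in\Hp$, and
\begin{gather*}
\|\dot g(t)\|_{-1/2}+\|K^{-1}c(t)\|\le L,\\
\|\dot g(t)-\dot g(t')\|_{-1/2}+\|K^{-1}(c(t)-c(t'))\|\le\omega(|t-t'|).
\end{gather*}
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:hertz}
For a Hertzian contact, $g(t,x)=a_0\big(1-(x_1-t)^2/a_1^2-x_2^2/a_2^2\big)_+^{1/2}$. Let $a_0,a_1,a_2$ and the coefficients of the affine creepage depend on $t$ and be bounded together with two derivatives, and let $a_1,a_2$ be bounded away from zero. Then
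\[
\hat g=2\pi a_0a_1a_2\,e^{-it\xi_1}\,\frac{\sin\varrho-\varrho\cos\varrho}{\varrho^3},\qquad \varrho=|(a_1\xi_1,a_2\xi_2)|,
\]
so $|\partial_t^k\hat g|\le C(1+|\xi|)^{k-2}$ for $k\le2$. It follows that
\[
\|\dot g(t+\tau)-\dot g(t)\|^2_{-1/2}\le C\int_0^\infty\min\{\tau^2,r^{-2}\}\,dr\le C\tau,
\]
and Assumption \ref{A1} holds with $\omega(\tau)=C\tau^{1/2}$.
\end{remark}

A \emph{transient solution} is a locally absolutely continuous function $p:[0,\infty)\to X$ such that $p(t)\in\CC(g(t))$ for all $t$, and \eqref{coulomb} holds with $s=c+K\dot p$ for almost every $t$. Set
\[
b(t)=\int_0^tK^{-1}c(r)\,dr,\qquad z=p+b,\qquad Z(t)=\CC(g(t))+b(t).
\]
Then $s=K\dot z$, and by \eqref{min} the friction law is equivalent to \eqref{sweep}. By \eqref{haus}, Theorem \ref{thm:moreau} applies. Therefore each $p(0)\in\CC(g(0))$ determines exactly one transient solution, and $\|s\|_{1/2}\le\|\dot z\|\le L$. Moreover, the function
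\[
\mu(t,v):=\min_{y\in Z(t)}(y,v)=-\la g(t),|Kv|\ra+(b(t),v)
\]
satisfies, by Assumption \ref{A1}(b) and \eqref{norms},
\begin{equation}\label{second}
|\mu(t+r,v)-2\mu(t,v)+\mu(t-r,v)|\le r\,\omega(r)\|v\|,\qquad 0\le r\le t .
\end{equation}

The next lemma is our main tool. Lipschitz continuity alone bounds its left-hand side by $4L^2(t_2-t_1)\tau^2$. On long intervals the lemma gains a factor $\omega(\tau)$ over this bound.

\begin{lemma}\label{lem:key}
Let Assumption \ref{A1} hold. Let $d=p_1-p_2$ be the difference of two transient solutions, and let $E(t)=\|d(t)\|^2$. Then, for $0<\tau\le t_1\le t_2$,
\begin{equation}\label{key}
\int_{t_1}^{t_2}\|d(t+\tau)-d(t)\|^2\,dt\le\tau E(t_1)+4L^2\tau^3+2L(t_2-t_1)\tau^2\omega(\tau).
\end{equation}
\end{lemma}

\begin{proof}
We first consider a single solution $z=p+b$ and define
\[
\Phi(t,r)=(z(t+r),\dot z(t))-\mu(t+r,\dot z(t)).
\]
Since $z(t+r)\in Z(t+r)$, we have $\Phi\ge0$. By \eqref{sweep}, $\Phi(t,0)=0$ for almost every $t$. Fix $r>0$ and let $y(t)=z(t+r)-z(t)$, so that $\|y\|\le Lr$. For almost every $t\ge r$, inequality \eqref{second} gives
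\[
\Phi(t,r)\le\Phi(t,r)-2\Phi(t,0)+\Phi(t,-r)\le\big(y(t)-y(t-r),\dot z(t)\big)+Lr\omega(r).
\]
Let $J\subset[r,\infty)$ be a bounded interval. A change of variable shows that $\int_J(y(t-r),\dot z(t))\,dt$ differs from $\int_J(y(t),\dot z(t+r))\,dt$ by two integrals over intervals of length $r$, each of absolute value at most $L^2r^2$. Hence
\[
\int_J\big(y(t)-y(t-r),\dot z(t)\big)\,dt\le-\int_J(y,\dot y)\,dt+2L^2r^2\le\tfrac52L^2r^2,
\]
and consequently
\begin{equation}\label{Phi}
\int_J\Phi(t,r)\,dt\le\tfrac52L^2r^2+|J|\,Lr\omega(r).
\end{equation}

Now let $z_i$ and $\Phi_i$ correspond to $p_i$, so that $d=z_1-z_2$. Both $z_1(t+r)$ and $z_2(t+r)$ belong to $Z(t+r)$. Thus $(z_j(t+r),\dot z_i(t))\ge\mu(t+r,\dot z_i(t))$ for $j\ne i$, which gives
\[
(d(t+r),\dot d(t))\le\Phi_1(t,r)+\Phi_2(t,r).
\]
It follows that
\begin{align*}
\|d(t+\tau)-d(t)\|^2&=E(t)-E(t+\tau)+2\int_0^\tau\big(d(t+\tau),\dot d(t+\tau-r)\big)\,dr\\
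&\le E(t)-E(t+\tau)+2\sum_{i=1}^2\int_0^\tau\Phi_i(t+\tau-r,r)\,dr .
\end{align*}
We integrate over $t\in[t_1,t_2]$. Since $E$ is nonnegative and nonincreasing, the first two terms contribute at most $\tau E(t_1)$. By \eqref{Phi}, the last term contributes at most
\[
4\int_0^\tau\Big(\tfrac52L^2r^2+(t_2-t_1)Lr\omega(\tau)\Big)dr=\tfrac{10}3L^2\tau^3+2L(t_2-t_1)\tau^2\omega(\tau).\qedhere
\]
\end{proof}

So far we have not used the motion of the contact area. It is essential in the next result: for a fixed bound $g$ and $c=0$, every element of $\CC(g)$ is a constant solution.

\begin{theorem}\label{thm:memory}
Let Assumption \ref{A1} hold. There is a constant $C$, depending only on $L$ and $R$, with the following properties.
\begin{itemize}
\item[(i)] Any two transient solutions satisfy
\[
\|p_1(t)-p_2(t)\|^2\le C\,\omega(1/t),\qquad t>0 .
\]
\item[(ii)] Let $(\tilde g,\tilde c)$ also satisfy Assumption \ref{A1}, with the same $L,R,\omega$, and let $p,\tilde p$ be transient solutions for the two sets of data. If $1\le T\le t$ and
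$\|g-\tilde g\|_{-1/2}+\|K^{-1}(c-\tilde c)\|\le\varepsilon$ on $[t-T,t]$, then
\[
\|p(t)-\tilde p(t)\|^2\le C\big(\omega(1/T)+\varepsilon T\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Assumption \ref{A1}(a), all admissible tractions are bounded in $X$ by a constant depending on $L$ and $R$.

(i) Let $\chi\in C_c^\infty$ equal $1$ for $|x|\le R$ and $0$ for $|x|\ge R+1$. Given $\tau\in(0,1]$, let $k=\lceil(2R+1)/\tau\rceil$. Then $S_t\chi$ equals $1$ on the support of $d(t)$ and $0$ on the support of $d(t+k\tau)$. Thus $d(t)=(S_t\chi)\big(d(t)-d(t+k\tau)\big)$, and
\[
E(t)\le C\|d(t+k\tau)-d(t)\|^2\le Ck\sum_{j=0}^{k-1}\|d(t+j\tau+\tau)-d(t+j\tau)\|^2 .
\]
We integrate over $[T,2T]$, with $T\ge1$, and apply Lemma \ref{lem:key} to each term. Since $E$ is nonincreasing,
\[
T\,E(2T)\le Ck^2\big(\tau E(T)+4L^2\tau^3+2LT\tau^2\omega(\tau)\big).
\]
We have $k\tau\le2R+2$ and, by concavity, $\tau\le\omega(\tau)$. Hence there is $C_1=C_1(L,R)\ge1$ such that
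\[
E(2T)\le C_1\Big(\frac{E(T)}{\tau T}+\omega(\tau)\Big),\qquad T\ge1,\quad 0<\tau\le1 .
\]
For $T\ge4C_1$ we choose $\tau=4C_1/T$. Concavity gives $\omega(\tau)\le4C_1\omega(1/T)$ and $\omega(1/T)\le2\omega(1/(2T))$. Therefore $W(T)=E(T)/\omega(1/T)$ satisfies
\[
W(2T)\le\tfrac12W(T)+8C_1^2,\qquad T\ge4C_1 .
\]
On $(0,8C_1]$ we have $W\le8C_1\sup E$. By induction, $W\le\max\{8C_1\sup E,\,16C_1^2\}$ on $(0,\infty)$.

(ii) Let $p'$ be the solution with data $(g,c)$ that starts at time $t-T$ from the point of $\CC(g(t-T))$ nearest to $\tilde p(t-T)$, and let $s'$ be its slip. By \eqref{haus} the initial distance is at most $\varepsilon$. It is also bounded, so its square is at most $C\varepsilon$. On $[t-T,t]$, inequality \eqref{mono} yields
\[
\big(p'-\tilde p,\dot p'-\dot{\tilde p}\big)=\la p'-\tilde p,s'-\tilde s\ra-\la p'-\tilde p,c-\tilde c\ra\le2L\varepsilon+C\varepsilon .
\]
Thus $\|p'(t)-\tilde p(t)\|^2\le C\varepsilon T$. After a shift in time and space, Item (i) gives $\|p(t)-p'(t)\|^2\le C\omega(1/T)$.
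\end{proof}

The net force and the spin moment about the center of the contact are bounded linear functionals of $p(t)$ in the norm of $X$. Their squared differences therefore obey the same estimates.

\section{On the uniqueness of the steady state}
Let $M=-\partial_1K$. By \eqref{symbols}, $M$ is bounded on $L^2$ and $\la Mp,p\ra=0$. Problem \eqref{steady} is thus meaningful for every $p\in\CC(g)$, and we require no further regularity of a solution.

\begin{theorem}\label{thm:steady}
Let $0\le g\in L^2_c$, $\partial_1g\in\Hm$ and $c\in\Hp$. Then:
\begin{itemize}
\item[(i)] problem \eqref{steady} has exactly one solution $p^*$;
\item[(ii)] $\partial_1p^*\in X$, and
\begin{equation}\label{rate}
\|\partial_1p^*\|^2\le\|\partial_1g\|_{-1/2}^2+\|K^{-1}c\|^2;
\end{equation}
\item[(iii)] the data $(S_tg,S_tc)$ satisfy Assumption \ref{A1} for some $L,R,\omega$, and every transient solution for these data satisfies $\|p(t)-S_tp^*\|^2\le C\omega(1/t)$.
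\end{itemize}
\end{theorem}

\begin{proof}
The derivative of $S_tg$ in $\Hm$ is $-S_t\partial_1g$. Translations are isometric and strongly continuous, and a bounded function that tends to zero at the origin is majorized by a modulus. Hence Assumption \ref{A1} holds.

\emph{Existence.} For $p_0\in\CC(g)$ let $\RR_tp_0=S_{-t}p(t)$, where $p$ is the transient solution starting from $p_0$. By uniqueness of transient solutions and translation invariance, $\RR_t$ is a semigroup of nonexpansive maps of $\CC(g)$ into itself. The compact sets $\RR_t\CC(g)$ decrease with $t$, and their diameters tend to zero by Theorem \ref{thm:memory}. Their intersection is therefore a single point $p^*$. Each of these sets is mapped into itself by $\RR_r$, so $\RR_rp^*=p^*$ for all $r$.

This means that $S_tp^*$ is a transient solution, and Item (iii) follows from Theorem \ref{thm:memory}. In particular $t\mapsto S_tp^*$ is Lipschitz in $X$. Hence $\partial_1p^*\in X$, the derivative is $-S_t\partial_1p^*$, and $p^*$ solves \eqref{steady}.

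\emph{Uniqueness.} Let $P\in\CC(g)$ be any solution of \eqref{steady}, and set $P_t=S_tP$. We do not yet know that $P_t$ is absolutely continuous in $X$, so we compare it with the transient solution $p$ starting from $P$. By Fourier transformation, $K(P_{t'}-P_t)=\int_t^{t'}MP_r\,dr$ in $L^2$. Thus $\psi(t)=(P_t,p(t))$ satisfies
\[
\psi(t')-\psi(t)=\int_t^{t'}\la MP_r,p(t')\ra\,dr+(P_t,p(t')-p(t)).
\]
The function $p$ is bounded in $L^2$ and Lipschitz in $X$, hence weakly continuous in $L^2$. The function $r\mapsto MP_r$ is bounded and continuous in $L^2$. Therefore $\psi$ is Lipschitz, and $\dot\psi=\la MP_t,p\ra+(P_t,\dot p)$ almost everywhere. Since $\|P_t\|$ is constant and $\la MP_t,P_t\ra=0$,
\[
\frac12\frac d{dt}\|P_t-p\|^2=\big\la P_t-p,\,(S_tc+MP_t)-(S_tc+K\dot p)\big\ra\le0,
\]
by \eqref{mono}. Hence $p(t)=P_t$. This says that $\RR_tP=P$ for all $t$, so $P=p^*$.

\emph{Proof of \eqref{rate}.} Let $v=K^{-1}c-\partial_1p^*$, so that $s=Kv\in\Hp$. By \eqref{min}, the differentiable function $t\mapsto\la S_tp^*,s\ra+\la S_tg,|s|\ra$ is nonnegative on $\R$ and vanishes at $t=0$. Its derivative vanishes there, and \eqref{norms} gives
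\[
|(\partial_1p^*,v)|=|\la\partial_1g,|Kv|\ra|\le\|\partial_1g\|_{-1/2}\|v\| .
\]
So the projection of $\partial_1p^*$ on the span of $v$ has norm at most $\|\partial_1g\|_{-1/2}$. Its projection on the orthogonal complement equals that of $K^{-1}c$. This proves \eqref{rate}.
\end{proof}

\begin{remark}
Applied to two steady solutions, Theorem \ref{thm:memory}(ii) shows that $p^*$ depends continuously on the data within any class with common $L,R,\omega$. It also justifies replacing a slowly varying contact by a succession of steady ones. Suppose that the parameters in Remark \ref{rem:hertz} change at a rate of at most $\epsilon\le1$. Freeze them at their values at time $t\ge T:=\epsilon^{-2/5}$, and apply the theorem with $\varepsilon=C\epsilon T$. The squared distance between $p(t)$ and the steady solution for the current data is then at most $C\epsilon^{1/5}$.
\end{remark}

\subsection{The normal problem and the complete model}
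We now show that the pressure generated by the model satisfies the hypotheses of Theorem \ref{thm:steady}.

\begin{assumption}\label{A2}
The function $h$ has a locally Lipschitz gradient, and $h(x)\to+\infty$ as $|x|\to\infty$.
\end{assumption}

For use in Section 5 we include an additional normal displacement $w$. Fix $\lambda\in[0,1)$ and $U>0$ with $(1-\lambda)U\ge-\min h$, and let $\Omega$ be the compact set $\{h\le U\}$. Let $h_0=\chi\,(h-U-1)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ on $\Omega$. Then $h_0\in H^2$, and the function $h_0+U+1$ equals $h$ on $\Omega$ and exceeds $U$ elsewhere.

\begin{lemma}\label{lem:normal}
Let Assumption \ref{A2} hold, and let $w\in\Hp$ satisfy $\nabla w\in L^2$ and $|w|\le\lambda U$. There is exactly one $q=\NN(w)\in L^2_c$ satisfying \eqref{normal} with $u_N=Nq+w$. It vanishes outside $\Omega$ and satisfies $Nq\le U$ and
\begin{equation}\label{nest}
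(1-\nu)\|q\|_0\le\|\nabla(h_0+w)\|_0,\qquad (1-\nu)\|\partial_1q\|_{-1/2}\le\|\partial_1(h_0+w)\|_{1/2}.
\end{equation}
The map $\NN$ is Lipschitz from $\Hp$ to $\Hm$.
\end{lemma}

\begin{proof}
Two solutions satisfy $\la q-q',N(q-q')\ra=\la q-q',e-e'\ra\le0$, so they coincide.

Let $\Pi$ be the projection in $\Hp$ onto the closed convex set $D=\{y:y\ge-U-1\}$. Set $\psi=h_0+w$, $v=\Pi\psi-\psi$ and $q=N^{-1}v$. Then
\begin{equation}\label{vi}
\la q,y-\Pi\psi\ra\ge0\qquad\text{for all }y\in D .
\end{equation}
The map $\Pi-I$ is nonexpansive, which gives the Lipschitz property. It also commutes with translations, so
\[
\|v(\cdot+a)-v\|_{1/2}^2\le\|\psi(\cdot+a)-\psi\|_{1/2}^2,\qquad a\in\R^2 .
\]
Taking $a=t\ee_1$, dividing by $t^2$ and letting $t\to0$ gives the second bound in \eqref{nest}. Integrating against $|a|^{-3}da$ gives $\|v\|_1\le\|\psi\|_1$, because $\int|e^{ia\cdot\xi}-1|^2|a|^{-3}da$ is a multiple of $|\xi|$. This is the first bound.

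Let $\bar e=\Pi\psi+U+1\ge0$, and let $\phi\in C_c^\infty$ with $0\le\phi\le1$. The choices $y=\Pi\psi+\phi$ and $y=\Pi\psi-\phi\bar e$ in \eqref{vi} give $q\ge0$ and $q\bar e=0$. With $v_-=\max\{-v,0\}$, the representation \eqref{gag} implies
\begin{equation}\label{trunc}
(1-\nu)\la q,v_-\ra\le-\|v_-\|^2_{1/2},\qquad (1-\nu)\la q,(v-U)_+\ra\ge\|(v-U)_+\|_{1/2}^2 .
\end{equation}
The first inequality and the choice $y=\Pi\psi+v_-$ give $v\ge0$. Outside $\Omega$ both $\bar e$ and $e=h+w+v$ are therefore positive, and $q=0$ there. On $\Omega$ we have $e=\bar e$. Thus \eqref{normal} holds. Finally, $v=-h-w\le U$ wherever $q>0$, so the second inequality in \eqref{trunc} gives $v\le U$.
\end{proof}

Lemma \ref{lem:normal} with $w=0$ and Theorem \ref{thm:steady} with $g=fq$ give the result for the complete model.

\begin{corollary}\label{cor:full}
Let $\kappa=0$ and let Assumption \ref{A2} hold. For every $f\ge0$ and every $c\in\Hp$, the steady rolling problem \eqref{normal}--\eqref{slip} has exactly one solution $(q,p)\in L^2_c\times L^2_c$. In the frame of the contact, every transient solution with the same data converges to it in the energy norm, uniformly in the initial traction.
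\end{corollary}

\section{Steady rolling of dissimilar bodies}
When $\kappa\ne0$, CONTACT alternates between the normal and the tangential problem. Theorem \ref{thm:steady} makes one such cycle a single-valued map, and \eqref{rate} provides an invariant set for it.

\begin{theorem}\label{thm:coupled}
Let Assumption \ref{A2} hold, let $c\in\Hp$, and suppose that
\begin{equation}\label{small}
\Lambda:=|\kappa|\Big(\kappa^2+\frac{f^2}{1-\nu}\Big)^{1/2}<1 .
\end{equation}
Then \eqref{normal}--\eqref{slip} has a solution $(q,p)\in L^2_c\times L^2_c$ with $s\in\Hp$. If $f<\sqrt{15}/2$, condition \eqref{small} holds for all $G_1,G_2$ and all $\nu_1,\nu_2\in[0,\frac12]$.
\end{theorem}

\begin{proof}
By \eqref{small}, $\lambda=f|\kappa|<1$. Choose $U,\Omega,h_0$ as above, and for $R_0,R_1>0$ define
\[
\mathcal G=\big\{q\ge0:\ q=0\text{ outside }\Omega,\ \ Nq\le U,\ \ \|q\|_0\le R_0,\ \ \|\partial_1q\|_{-1/2}\le R_1\big\}.
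\]
This set is nonempty, convex and compact in $\Hm$. From \eqref{symbols} and duality we get
\begin{equation}\label{B}
\|K^{-1}B\phi\|=|\kappa|\sqrt{1-\nu}\,\|\phi\|_{-1/2},\qquad \|B^*v\|_{1/2}\le|\kappa|\sqrt{1-\nu}\,\|v\| .
\end{equation}
For $q\in\mathcal G$, let $p$ be the solution of \eqref{steady} with bound $fq$ and creepage $c-B\partial_1q$, and let $w=B^*p$. By \eqref{kernels} and \eqref{symbols},
\[
|w|\le|\kappa|\,N|p|\le\lambda U,\qquad \|\nabla w\|_0\le|\kappa|(1-\nu)\|p\|_0\le\lambda(1-\nu)R_0 .
\]
Hence $\Psi(q)=\NN(w)$ is defined. By \eqref{rate} and \eqref{B},
\[
\|\partial_1p\|\le\|K^{-1}c\|+\big(f^2+\kappa^2(1-\nu)\big)^{1/2}R_1 .
\]
Then \eqref{nest} and \eqref{B} give
\[
\|\Psi(q)\|_0\le C+\lambda R_0,\qquad \|\partial_1\Psi(q)\|_{-1/2}\le C+\Lambda R_1,
\]
with $C$ independent of $R_0$ and $R_1$. For large $R_0$ and $R_1$, Lemma \ref{lem:normal} shows that $\Psi$ maps $\mathcal G$ into itself.

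To prove continuity, let $q_j\to q$ in $\mathcal G$, with corresponding tractions $p_j$ and slips $s_j$. Then $q_j\to q$ weakly in $L^2$. Along a subsequence, $p_j$ converges to some $p$, weakly in $L^2$ and strongly in $X$. The constraint $|p_j|\le fq_j$ is convex and passes to the limit. The slips $s_j=c-B\partial_1q_j-K\partial_1p_j$ are bounded in $\Hp$, so they converge strongly in $L^2(\Omega)$ to the slip $s$ of $(q,p)$. Hence
\[
\la p,s\ra+f\la q,|s|\ra=\lim_j\big(\la p_j,s_j\ra+f\la q_j,|s_j|\ra\big)=0 .
\]
By \eqref{min} and Theorem \ref{thm:steady}(i), $p$ is the traction associated with $q$. Thus the whole sequence $p_j$ converges to it in $X$, and $\Psi(q_j)\to\Psi(q)$ by \eqref{B} and Lemma \ref{lem:normal}. Schauder's theorem gives a fixed point of $\Psi$, which is the required solution.

Finally, \eqref{dundurs} and $1-2\nu\le(1-\nu)^2$ imply $\kappa^2\le\kappa^2/(1-\nu)\le\frac14$. So $\Lambda^2\le\frac1{16}+\frac14f^2$, which is less than $1$ when $f<\sqrt{15}/2$.
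\end{proof}

\section{The CONTACT discretization}
We return to $\kappa=0$. The plane is divided into squares of side $\delta$ with centers $x_I=\delta I$, $I\in\mathbb Z^2$. A \emph{grid function} is constant on each square and has compact support. As is customary, the distance rolled in one step equals $\delta$. The steady form of the scheme in \cite{Kalker} and \cite[Appendix A]{MMPS} asks for grid functions $q^\delta,p^\delta$, with values $q_I,p_I$, such that for all $I$
\begin{align}
&q_I\ge0,\quad e_I\ge0,\quad q_Ie_I=0, &&e_I=h(x_I)+(Nq^\delta)(x_I),\label{dn}\\
&|p_I|\le fq_I,\quad p_I\cdot s_I=-fq_I|s_I|, &&s_I=c(x_I)+(M^\delta p^\delta)_I,\label{dt}
\end{align}
where $(M^\delta p)_I=\delta^{-1}\big[(Kp)(x_I)-(Kp)(x_I+\delta\ee_1)\big]$.

\subsection{The influence matrices}
A collocation matrix does not automatically inherit the positivity of the operator. We examine it through its symbol, as is usual on uniform grids, see e.g.\ \cite{CPS}. Let $Q=[-\pi,\pi]^2$, $\sinc r=\sin r/r$ and $\varphi(\xi)=\sinc(\xi_1/2)\sinc(\xi_2/2)$. For $\theta\in Q\setminus\{0\}$ define
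\[
A_K(\theta)=\sum_{m\in\mathbb Z^2}(\varphi\hat K)(\theta+2\pi m),\qquad A_N(\theta)=\sum_{m\in\mathbb Z^2}(\varphi\hat N)(\theta+2\pi m).
\]
The terms with $m\ne0$ are bounded by $C(1+|m_1|)^{-3/2}(1+|m_2|)^{-3/2}$. Hence both sums are continuous on $Q\setminus\{0\}$, and
\begin{equation}\label{asym}
A_K(\theta)=\hat K(\theta)+O(1),\qquad A_N(\theta)=\hat N(\theta)+O(1).
\end{equation}
For a grid function $v$ put $\tilde v(\xi)=\delta^2\sum_Iv_Ie^{-ix_I\cdot\xi}$. Then $\hat v(\xi)=\varphi(\delta\xi)\tilde v(\xi)$ and $\|v\|_0^2=(2\pi)^{-2}\int_{Q/\delta}|\tilde v|^2$. For two grid functions $v,w$, Fourier inversion gives
\begin{equation}\label{pars}
\delta^2\sum_Iw_I\cdot(Kv)(x_I)=(2\pi)^{-2}\int_{Q/\delta}\tilde w(\xi)^*\,\delta A_K(\delta\xi)\,\tilde v(\xi)\,d\xi .
\end{equation}
The same formula holds for $N$ with the symbol $\delta A_N(\delta\xi)$, and for $M^\delta$ with the symbol $(1-e^{i\delta\xi_1})A_K(\delta\xi)$.

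\begin{lemma}\label{lem:pos}
There is $C>0$ such that $A_N(\theta)$ and the eigenvalues of $A_K(\theta)$ lie between $1/(C|\theta|)$ and $C/|\theta|$, for all $\theta\in Q\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $\Sigma(\theta)$ be the sum of $\varphi(\xi)\,\xi\xi^T/|\xi|^3$ over $\xi\in\theta+2\pi\mathbb Z^2$. Then $A_N=(1-\nu)\tr\Sigma$ and $A_K=(\tr\Sigma)I-\nu\Sigma$. By \eqref{asym} and continuity, it suffices to show that $\Sigma$ is positive semidefinite and has positive trace.

For $|\alpha|\le\pi$, $t>0$ and $j=0,1,2$, let
\[
a_j(\alpha,t)=\sum_{\eta\in\alpha+2\pi\mathbb Z}\sinc(\eta/2)\,\eta^je^{-t\eta^2}.
\]
The identity $|\xi|^{-3}=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}e^{-t|\xi|^2}dt$ yields
\begin{equation}\label{Sigma}
\Sigma(\theta)=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}
\begin{pmatrix}a_2(\theta_1,t)a_0(\theta_2,t)&a_1(\theta_1,t)a_1(\theta_2,t)\\ a_1(\theta_1,t)a_1(\theta_2,t)&a_0(\theta_1,t)a_2(\theta_2,t)\end{pmatrix}dt .
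\end{equation}
We claim that $a_0\ge0$, $a_2\ge0$ and $a_1^2\le a_0a_2$. By parity and continuity we may assume $0<\alpha<\pi$. Then $a_j=2\sin(\alpha/2)D_j$, where
\[
D_j(\alpha,t)=\sum_{m\in\mathbb Z}(-1)^m(\alpha+2\pi m)^{j-1}e^{-t(\alpha+2\pi m)^2}.
\]
Jacobi's triple product identity gives $D_1=e^{-t\alpha^2}\Theta(\alpha,t)$, with
\[
\Theta(\alpha,t)=\prod_{k\ge1}\big(1-e^{-8\pi^2kt}\big)\big(1-e^{-4\pi t((2k-1)\pi+\alpha)}\big)\big(1-e^{-4\pi t((2k-1)\pi-\alpha)}\big).
\]
Every factor is positive and increasing in $t$. The product of the last two factors has the form $1-2r\cosh(4\pi t\alpha)+r^2$ with $r>0$ independent of $\alpha$, so $\Theta$ is decreasing in $\alpha$. Therefore
\begin{gather*}
D_2=-\frac{\partial_\alpha D_1}{2t}\ge\alpha D_1>0,\\
D_0(\alpha,t)=\int_t^\infty D_2(\alpha,t')\,dt'\ge\Theta(\alpha,t)\int_t^\infty\alpha e^{-t'\alpha^2}dt'=\frac{D_1(\alpha,t)}\alpha .
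\end{gather*}
This proves the claim, so the integrand in \eqref{Sigma} is positive semidefinite. For fixed $\alpha\in[-\pi,\pi]$ and large $t$, the terms with the least $|\eta|$ dominate. They give $a_0>0$, and also $a_2>0$ if $\alpha\ne0$. Hence $\tr\Sigma(\theta)>0$.
\end{proof}

We record a consequence. Let $v^\delta,w^\delta$ be grid functions supported in a fixed bounded set, with $v^\delta\to v$ strongly and $w^\delta\to w$ weakly in $L^2$ along a sequence $\delta\to0$. Then
\begin{equation}\label{cons}
\delta^2\sum_Iw_I^\delta\,(Nv^\delta)(x_I)\to\la w,Nv\ra,\qquad \delta^2\sum_Iw_I^\delta\cdot(M^\delta v^\delta)_I\to\la w,Mv\ra,
\end{equation}
in the scalar and the vector case respectively. Indeed, $4/\pi^2\le\varphi(\delta\xi)\le1$ on $Q/\delta$, and $\varphi(\delta\xi)\to1$. So the transforms $\tilde v^\delta,\tilde w^\delta$, set to zero outside $Q/\delta$, converge to $\hat v,\hat w$ pointwise and boundedly. The first also converges strongly in $L^2$ and the second weakly. By \eqref{asym}, the two discrete symbols are bounded by $C(1+|\xi|^{-1})$ and converge pointwise to $\hat N$ and $-i\xi_1\hat K$. We pass to the limit in \eqref{pars} by dominated convergence for $|\xi|\le1$, and by pairing a strongly with a weakly convergent sequence for $|\xi|>1$.

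\subsection{Unique solvability and convergence}

\begin{theorem}\label{thm:disc}
Let $\kappa=0$, let Assumption \ref{A2} hold, and let $c\in\Hp$ be continuous. For every $\delta>0$, problem \eqref{dn}--\eqref{dt} has exactly one solution. Let $(q,p)$ be the solution in Corollary \ref{cor:full}. As $\delta\to0$,
\[
q^\delta\to q\ \text{ in }L^2,\qquad p^\delta\to p\ \text{ weakly in }L^2\text{ and strongly in }X .
\]
In particular, the computed contact forces and moments converge to the exact ones.
\end{theorem}

\begin{proof}
The kernel $N$ is positive, so $e_I>0$ whenever $h(x_I)>0$ and $q^\delta\ge0$. Thus \eqref{dn} reduces to the finitely many indices with $h(x_I)\le0$. By Lemma \ref{lem:pos}, it is the optimality system of a strictly convex quadratic program, and it has exactly one solution. Problem \eqref{dt} is a variational inequality on a product of discs. The symbol of the symmetric part of $M^\delta$ is $(1-\cos\delta\xi_1)A_K(\delta\xi)$, which is positive definite almost everywhere. The inequality is therefore strongly monotone, and it has exactly one solution.

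We turn to the convergence of $q^\delta$. For $\delta\le1$ all supports lie in a fixed bounded set, on which $N(x-y)$ has a positive lower bound. At an index with $q_I>0$ we have $(Nq^\delta)(x_I)=-h(x_I)\le-\min h$. Hence $|\tilde q^\delta|\le\int q^\delta\le C$.

Let $\Delta^\delta$ be the five-point Laplacian. Where $q_I>0$, the sequence $e$ attains its minimum, so $(\Delta^\delta e)_I\ge0$. By Assumption \ref{A2}, $\Delta^\delta h$ is bounded on bounded sets, uniformly in $\delta\le1$. Thus
\[
-\delta^2\sum_Iq_I\,(\Delta^\delta Nq^\delta)_I\le\delta^2\sum_Iq_I\,(\Delta^\delta h)_I\le C .
\]
The symbol of $-\Delta^\delta$ is at least $4|\xi|^2/\pi^2$ on $Q/\delta$. By Lemma \ref{lem:pos},
\begin{equation}\label{tail}
\int_{Q/\delta}|\xi|\,|\tilde q^\delta|^2\,d\xi\le C .
\end{equation}
So $q^\delta$ is bounded in $L^2$, and any sequence $\delta\to0$ has a subsequence along which $q^\delta$ converges weakly to some $\bar q\ge0$. The transforms converge pointwise and boundedly, and \eqref{tail} controls their tails. Hence the $L^2$ norms converge, and the convergence is strong.

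We apply \eqref{cons} to \eqref{dn}, testing first with the cell averages of any $0\le\phi\in L^2_c$ and then with $q^\delta$. This gives $\la\phi,h+N\bar q\ra\ge0$ and $\la\bar q,h+N\bar q\ra=0$. By Lemma \ref{lem:normal}, $\bar q=q$.

For the traction we use Minty's device. Since $|p^\delta|\le fq^\delta$, the family $p^\delta$ is bounded in $L^2$, and every weak limit point $\bar p$ lies in $\CC(fq)$. Given $v\in\CC(fq)$, let $v^\delta_I$ be the projection of the cell average of $v$ onto the disc of radius $fq_I$. Then $v^\delta\to v$ in $L^2$, because $q^\delta\to q$. From \eqref{dt} and the monotonicity of $M^\delta$,
\[
\delta^2\sum_I(v^\delta_I-p_I)\cdot\big(c(x_I)+(M^\delta v^\delta)_I\big)\ge0 .
\]
By \eqref{cons}, $\la v-\bar p,c+Mv\ra\ge0$. Since $M$ is skew-adjoint, this is the same as $\la v-\bar p,c+M\bar p\ra\ge0$. By \eqref{min}, $\bar p$ solves \eqref{steady}. Theorem \ref{thm:steady}(i) requires no regularity of $\bar p$ and gives $\bar p=p$. Hence the whole family converges weakly in $L^2$, and strongly in $X$ by compactness.
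\end{proof}

\subsection{A convergent spectral residual solver}
Lemma \ref{lem:pos} also yields a formulation of \eqref{dt} on which the \textsc{Srand} method of \cite[Section 5]{MMPS} converges globally. The argument is standard once the positivity is known. Fix $\delta$, restrict $c$ and $M^\delta$ to the elements in contact, and let $|\cdot|$ denote the Euclidean norm and the induced matrix norm. Since the symmetric part of $M^\delta$ is positive definite, $\vartheta=|I-rM^\delta|<1$ for small $r>0$. With $\Pi$ the projection onto the product of the discs $|p_I|\le fq_I$, problem \eqref{dt} is equivalent to the projection equation (cf.\ \cite{AC})
\begin{equation}\label{F}
F(p):=p-\Pi\big(p-r(c+M^\delta p)\big)=0 .
\end{equation}
\textsc{Srand} takes steps $\pm\gamma_k\beta_kF_k$ with $|\beta_k|\in[\beta_{\min},\beta_{\max}]$, where $F_k$ is the residual at the $k$th iterate. It tries $\gamma=1,\sigma,\sigma^2,\dots$ until one of the two signs satisfies
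\begin{equation}\label{ls}
|F_{k+1}|\le(1+\eta_k-\rho\gamma)|F_k|,
\end{equation}
and it accepts a step with this property. Here $\rho,\sigma\in(0,1)$, and $\{\eta_k\}$ is positive and summable.

\begin{corollary}
If $\rho\le(1-\vartheta)\beta_{\min}$, then \textsc{Srand} applied to \eqref{F} converges R-linearly to $p^\delta$, from every starting point and for every steplength rule.
\end{corollary}

\begin{proof}
The map $I-F$ is a contraction with constant $\vartheta$. Hence $|p-p^\delta|\le|F(p)|/(1-\vartheta)$, and for $0<t\le1$,
\[
|F(p-tF(p))|\le(1-t)|F(p)|+\vartheta t|F(p)| .
\]
So \eqref{ls} holds for one sign as soon as $\gamma|\beta_k|\le1$, and $\gamma_k\ge\min\{1,\sigma/\beta_{\max}\}$. Since $\eta_k\to0$, inequality \eqref{ls} gives the claim.
\end{proof}

\section{Conclusions}
For bodies of the same material, such as a steel wheel on a steel rail, Kalker's model determines a single steady traction. Every transient approaches it, and the collocation scheme of CONTACT converges to it. Any solver that satisfies the discrete contact conditions therefore computes the same forces. For dissimilar bodies, a steady state exists for all friction coefficients below $\sqrt{15}/2$.

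Three questions are left open. We have not proved uniqueness or loss of memory when $\kappa\ne0$. We do not claim that the rate in Theorem \ref{thm:memory} is optimal. Finally, Theorem \ref{thm:disc} concerns the solution of the discrete equations, and does not show that the active-set loops of the NORM and TANG routines terminate.

\end{document}
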